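# Synthesis from Conflicting Black Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of a reactive system for an unknown specification from a black box that, on each run, behaves as one of $m$ correct $k$-state implementations without revealing which. We show that the cost is governed by the *bias* $\Lambda$, the factor by which the input can change the probability that an implementation is chosen. We give an algorithm of cost $(km\Lambda)^{O(m)}$ that handles both safety and $\omega$-regular specifications. Under standard cryptographic assumptions, the exponents of $k$ and $\Lambda$ are optimal up to a constant factor for $\Lambda\ge2$, and with unbounded bias two implementations already make the problem intractable. For learners that conjecture transducers we prove the latter unconditionally, with a lower bound of $2^{\Omega(\sqrt{k/\log k})}$. In contrast, if the choice ignores the input, an approximately correct system can be learned in time polynomial in both $m$ and $k$.

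## 1 Introduction

Reactive synthesis constructs a system from a formal specification [18]. Often no specification is available, but working systems are. If we can run a single correct implementation and check conjectures, Angluin's algorithm L\* copies it in polynomial time [1, 21].

Bloem, Chockler, Ebrahimi, Fisman and Riener [8] observed that executions may instead come from several implementations, such as different devices or versions, with no record of which produced which. Each implementation is correct, yet they disagree, and a combination of their behaviors may be incorrect. Bloem et al. consider the natural query, which submits an input and receives some correct output. They set it aside because its answers need not fit any finite-state machine. Their algorithm uses a stronger *symbolic membership query*, which returns all the outputs that the specification allows. They suggest that in practice membership queries could be implemented by executing black boxes.

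We ask what can be synthesized from the executions themselves. There are $m$ unknown correct implementations, each with at most $k$ states. A *scheduler* decides which of them answers each query, and it may change its preferences adversarially over time. Its *bias* $\Lambda$ bounds the factor by which the current input can change the probability of choosing an implementation. We find three regimes.

- **No bias** ($\Lambda=1$). A program that is correct with high probability, in a given environment and up to a given horizon, can be learned in time polynomial in both $m$ and $k$. No access to the specification is needed (Theorem 4.6).
- **Bounded bias.** A correct transducer can be learned in time $(km\Lambda)^{O(m)}$ times a polynomial in the counterexample length (Theorem 4.3). The bound does not depend on the specification, which may include liveness requirements. For fixed $m\ge2$ and $2\le\Lambda\le\mathrm{poly}(k)$, standard cryptographic assumptions imply that $(k\Lambda)^{\Omega(m)}$ is necessary (Theorem 5.5).
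- **Unbounded bias.** Already for $m=2$, a learner needs $2^{\Omega(\sqrt{k/\log k})}$ queries or conjectures with that many states (Corollary 5.4). Under the cryptographic assumptions, no polynomial-time learner exists even if it may conjecture arbitrary programs (Theorem 5.5).

In particular, symbolic membership queries cannot in general be replaced by polynomially many executions.

Black boxes that switch adversarially among a few functions were studied by Ar, Lipton, Rubinfeld and Sudan [5], who gave efficient reconstruction algorithms for low-degree polynomials. Our lower bounds show that automata behave differently.

Earlier work on automata restricts the ambiguity in other ways. Learners that tolerate malicious answers pay for each wrong answer [4], whereas two implementations may disagree on infinitely many inputs. Incomplete teachers announce that an answer is undetermined [15, 20], whereas our black box does not. Unannounced unreliability of this kind was studied for halfspaces and monotone DNF in [9]. Learners for nondeterministic machines assume that repeating an input reveals all its outputs [10]. Conflict-aware learning [11] restarts the learner when observations conflict, and explicitly leaves adversarial behavior out of scope. For a uniformly random scheduler, output probabilities can be recovered exactly and learned as a multiplicity automaton [7], but this fails when the probabilities are arbitrary and drift.

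We use several known techniques. Our second algorithm adapts the linear-programming approach to low-rank sequence models of Golowich, Liu and Shetty [13], which builds on Liu and Moitra [16]. Our lower bounds use Angluin's approximate fingerprints [2] and the signed examples of Angluin and Kharitonov [3]. The latter give hardness for unions of polynomially many automata, while L\* learns a union of two automata efficiently. The new ingredient is a way for just two implementations to make output queries uninformative.

**An illustrative example.** Let the input consist of $r$ blocks, and apply a secret finite-state test to each block. One implementation outputs the AND of the results and the other outputs the OR. Both are small, since the tests run one after another. Unless the results are unanimous, the black box can give either answer.

Suppose that, from the learner's point of view, the tests on its query succeed independently with probabilities $\mu_1,\dots,\mu_r$. Since $\prod_j\mu_j\cdot\prod_j(1-\mu_j)\le4^{-r}$, one of the two unanimous outcomes has probability at most $2^{-r}$. The black box can therefore almost always give the opposite answer. That answer is correct, but the learner could have computed it alone.

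**Outline.** Section 2 defines the model. Section 3 presents the algorithms and Section 4 analyzes them. Section 5 proves the lower bounds, and Section 6 discusses what remains open. Two routine proofs appear in the appendix.

## 2 Definitions and Notations

Let $\Sigma$ be a finite input alphabet and $\Gamma$ a finite, linearly ordered output alphabet. The empty word is $\varepsilon$. Following [8], a *bi-word* is a word over $\Sigma\times\Gamma$, and $v\oplus w$ is the bi-word with input $v$ and output $w$.

### Transducers and Specifications

A *transducer* $T$ is a complete deterministic finite automaton over $\Sigma$ whose states are labeled by letters of $\Gamma$. On each input letter it emits the label of the state it enters. We write $T(v)$ for the word emitted on a finite or infinite input $v$, and call $v\oplus T(v)$ a *trace* of $T$.

A *program* is a deterministic procedure that computes the next output from the inputs so far. Programs built by a learner must run in time polynomial in the learner's running time and the input length. Their traces are defined in the same way.

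A *specification* is a set $U\subseteq(\Sigma\times\Gamma)^\omega$. A transducer or program is *correct* if all its infinite traces lie in $U$. A *counterexample* is either a finite trace that is not a prefix of a word in $U$, or a trace $xy^\omega\notin U$, whose length we take to be $|xy|$. We assume that every incorrect transducer has a counterexample. This holds for all safety specifications and all $\omega$-regular specifications.

### Schedulers and Their Bias

An *instance* consists of a specification $U$, at most $m$ correct transducers $T_1,T_2,\dots$ with at most $k$ states each, and a scheduler. We call the $T_i$ the *implementations*.

Given the history of the interaction and an input $v\in\Sigma^*$, the *scheduler* chooses $T_i$ with some probability $\pi(i\mid v)$. The history may include the learner's earlier coin tosses, but not those used to choose $v$. The scheduler has *bias* $\Lambda$ if, after every history,

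$$\pi(i\mid v)\le\Lambda\,\pi(i\mid v')\qquad\text{for all } i,v,v'.$$

Bias $\infty$ imposes no restriction. Even with bias $1$, the distributions used for consecutive queries may be unrelated.

### Queries and Learners

The learner is given $m$, $k$, $\Lambda$ and the alphabets. There are two types of queries.

- An *output query* submits $v\in\Sigma^*$ and receives $T_i(v)$, where the scheduler chooses $i$. The index $i$ is not revealed.
- A *conjecture query* submits a transducer, or a program where this is allowed. It receives *true* if the conjecture is correct, and a counterexample otherwise.

An *exact learner* must return a correct system. As usual, its cost at any moment is measured in terms of the length $\ell$ of the longest counterexample received so far.

An *approximate learner* is also given a horizon $\ell$ and an *environment*, a randomized procedure that chooses each input from the trace so far. The learner can run its own programs against the environment, at unit cost per step. The *error* of a program is the probability that its trace of length $\ell$ in this environment is not a prefix of a word in $U$.

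## 3 The Learning Algorithms

### 3.1 Setting and Data Structures

For a probability vector $p$ over the implementations and a finite bi-word $w$, let

$$F_p(w)=\sum\{p_i : w\text{ is a trace of }T_i\}.$$

Frequencies measured at different times may reflect different vectors $p$. Both algorithms therefore measure their entire observation table afresh in every round, in random order.

The procedure $\mathrm{sample}(V,\eta,\delta)$ takes a finite nonempty set $V\subseteq\Sigma^*$. It asks

$$n_0=\left\lceil2(m|V|/\eta)^2\ln(2m|V|/\delta)\right\rceil$$

output queries, each on a fresh uniformly random element of $V$. For a bi-word $w$ with input in $V$, it sets $\hat F(w)$ to $|V|/n_0$ times the number of queries that produced $w$.

**Claim 3.1.** *With probability at least $1-\delta$ there is a probability vector $p$ such that every bi-word $w$ with input in $V$ satisfies*

$$F_p(w)/\Lambda-\eta\;\le\;\hat F(w)\;\le\;\Lambda F_p(w)+\eta .$$

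We then say that the table is *accurate for $p$*.

### 3.2 The Algorithm for Bounded Bias

Put $n=(k+1)^m$, and define the scales and accuracy

$$\tau_a=\frac1{m\,(4m\Lambda^2)^{a}}\quad(0\le a\le m),\qquad\eta=\frac{\tau_m}{4\Lambda}.$$

For $v\in V$, let $f_a(v)$ be the lexicographically least $w$ with $\hat F(v\oplus w)\ge\tau_a/(2\Lambda)$, if there is one.

We use L\* for Moore machines in the following form [1, 21]. It is deterministic. Suppose that its output queries are answered by a transducer $G$ with at most $n$ states, counting a separate initial state. Suppose also that each conjecture not equivalent to $G$ is answered with an input of length at most $n^2\ell$ on which the two differ. Then all its conjectures have at most $n$ states, and it conjectures a transducer equivalent to $G$ within $B(\ell)$ steps. Here $B(\ell)$ is a fixed polynomial in $n$, $\ell$, $|\Sigma|$ and $|\Gamma|$.

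**Algorithm 1.** Start with $V=\{\varepsilon\}$. In round $j=1,2,\dots$ do the following.

1. Compute $\hat F$ by $\mathrm{sample}(V,\eta,\delta/(2j^2))$.
2. For each $a=0,\dots,m-1$, simulate L\* from the beginning.
   - On an output query $v\in V$, answer $f_a(v)$.
   - On an output query $v\notin V$, mark $v$ and stop this simulation.
   - On a conjecture $S$, ask the conjecture query, or reuse the stored answer if $S$ was submitted before. If the answer is *true*, return $S$. Otherwise give L\* the input part of the counterexample, replacing an infinite input $uv^\omega$ by $uv^{n^2}$.
   - Stop this simulation if a required answer is undefined, if L\* cannot proceed, or if it exceeds $n$ states or $B(\ell)$ steps for the current value of $\ell$.
3. Add the marked words to $V$.

### 3.3 The Algorithm for Unbiased Schedulers

Now let $\Lambda=1$ and $N=mk$. The algorithm keeps sets $R$ and $C$ of bi-words, both containing $\varepsilon$. Its table holds $\hat F(re)$ and $\hat F(rae)$ for all $r\in R$, $a\in\Sigma\times\Gamma$ and $e\in C$.

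#### Evaluating a bi-word

For $w=a_1\cdots a_h$, the procedure $\mathrm{eval}(w)$ looks for vectors $c_0,\dots,c_h\in\mathbb R^R$ such that $c_0$ is the unit vector of $\varepsilon$, each $\|c_j\|_1\le2N$, and

$$\Big|\sum_{r}c_{j,r}\hat F(ra_{j+1}e)-\sum_rc_{j+1,r}\hat F(re)\Big|\le4N\eta\qquad(0\le j<h,\ e\in C).\tag{1}$$

This is a linear program, which we solve deterministically. The procedure returns $\sum_rc_{h,r}\hat F(r)$, or $0$ if there is no solution.

#### Extracting a program

The table and a number $s\in[0,1)$ define a program. It keeps its trace $u$ and a number $\hat\lambda$, initially $0$. On input $\sigma$ it computes $g_\gamma=\mathrm{eval}(u\cdot(\sigma,\gamma))$ for every $\gamma\in\Gamma$. It outputs the least $\gamma$ with

$$s<\hat\lambda+\sum_{\gamma'\le\gamma}g_{\gamma'},$$

or the greatest letter if there is none. It then adds $\sum_{\gamma'<\gamma}g_{\gamma'}$ to $\hat\lambda$.

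**Algorithm 2.** Given an error bound $\rho$ and a failure probability $\delta$, put

$$\kappa=\frac{\rho\delta}3,\qquad\Delta=\frac1{\lceil3(m+1)/\kappa\rceil},\qquad\eta=\frac{\Delta}{18\ell^2|\Gamma|N^2},\qquad J=\left\lceil\frac{2(N+N^3)}{\kappa}\right\rceil .$$

Start with $R=C=\{\varepsilon\}$ and repeat the following for $J$ rounds.

1. Fill the table by $\mathrm{sample}(V,\eta,\kappa)$, where $V$ is the set of inputs of its entries.
2. Draw $s$ uniformly from $\{0,\Delta,2\Delta,\dots,1-\Delta\}$ and extract a program.
3. Run the program against the environment for $\ell$ steps.
4. For every $w$ passed to $\mathrm{eval}$ in this run, add its prefixes to $R$ and its suffixes to $C$.

Return the program of a uniformly random round.

## 4 Correctness and Complexity

### Bounded Bias

For a nonempty set $H$ of indices, let $G_H$ be the following transducer. It runs the $T_i$ with $i\in H$ in parallel. At each step it emits the least letter emitted by a surviving machine, and drops the machines that emit a different letter.

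**Claim 4.1.** *The transducer $G_H$ is correct and has at most $n$ states, counting a separate initial state. Its output on $v$ is the lexicographically least of the words $T_i(v)$, $i\in H$.*

*Proof.* A state records, for each machine, its state or the fact that it was dropped. Some machine always survives, so there are at most $(k+1)^m-1$ such records. On an infinite input the sets of survivors decrease and are nonempty, so one machine survives forever. The trace is then a trace of that machine and lies in $U$. The last statement follows by induction on $|v|$. ∎

The algorithm cannot isolate a single implementation. However, at one of its scales it sees exactly one of the machines $G_H$.

**Lemma 4.2.** *If the table is accurate for some $p$, then there are $a<m$ and $H\ne\emptyset$ such that $f_a(v)=G_H(v)$ for all $v\in V$.*

*Proof.* Some $p_i$ is at least $\tau_0=1/m$. There are at most $m-1$ other weights, so one of the $m$ intervals $[\tau_{a+1},\tau_a)$ contains no weight. Let $H=\{i:p_i\ge\tau_a\}$, and consider a bi-word $w$ with input in $V$.

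If $w$ is a trace of some $T_i$ with $i\in H$, then $\hat F(w)\ge\tau_a/\Lambda-\eta\ge3\tau_a/(4\Lambda)$. Otherwise $F_p(w)<m\tau_{a+1}=\tau_a/(4\Lambda^2)$, and so $\hat F(w)<\tau_a/(2\Lambda)$. The threshold defining $f_a$ thus selects exactly the traces of the machines in $H$. Claim 4.1 completes the proof. ∎

**Theorem 4.3.** *Let the scheduler have bias $\Lambda<\infty$. With probability at least $1-\delta$, Algorithm 1 returns a correct transducer with at most $(k+1)^m$ states in time*

$$(km\Lambda)^{O(m)}\cdot\mathrm{poly}(\ell,|\Sigma|,|\Gamma|,\log(1/\delta)).$$

*Proof.* A returned transducer has passed a conjecture query, so it is correct. Since $\sum_j\delta/(2j^2)<\delta$, we may assume that every table is accurate. Assign to each round one pair $(a,H)$ given by Lemma 4.2.

The simulation at scale $a$ receives the outputs of $G_H$. A counterexample to a conjecture $S$ is not a trace of the correct transducer $G_H$, so $S$ and $G_H$ differ on its input. If this input is $uv^\omega$, then the pair of states reached after $uv^i$ repeats for some $i\le n^2$. The two transducers therefore differ already on $uv^{n^2}$.

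This simulation is thus a legitimate run of L\* with target $G_H$. Unless the algorithm returns, it stops at an output query outside $V$, and that word is added to $V$.

Fix $H$ and consider the rounds assigned to it. Since L\* is deterministic and counterexamples are stored, each of these simulations repeats the previous one and proceeds at least one query further. Within $B(\ell)$ steps L\* conjectures a transducer equivalent to $G_H$, which is accepted. So at most $B(\ell)$ rounds are assigned to $H$, and there are at most $2^mB(\ell)$ rounds in all.

Each round adds at most $m$ words to $V$, each of length at most $B(\ell)$. Finally, $1/\eta=(m\Lambda)^{O(m)}$ and $n=(k+1)^m$, which gives the time bound. ∎

### No Bias

We measure the progress of Algorithm 2 by vectors that do not depend on the scheduler. Index the coordinates of $\mathbb R^N$ by the states of all the implementations.

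For $a=(\sigma,\gamma)$, let $M_a$ be the $0/1$ matrix with a $1$ in position $(q,q')$ when $q$ moves to $q'$ on $\sigma$ and $q'$ is labeled $\gamma$. Let $x(\varepsilon)$ be the row vector indicating the initial states, and let $z(\varepsilon)$ be the all-ones column vector. Put $x(ua)=x(u)M_a$ and $z(ae)=M_az(e)$. All these vectors lie in $\{0,1\}^N$.

Let $D$ be the diagonal matrix with entry $p_i$ on the states of $T_i$. It commutes with every $M_a$, and

$$F_p(ue)=x(u)\,D\,z(e).\tag{2}$$

A set of vectors *covers* $y$ if $y$ is a linear combination of them whose coefficients have $1$-norm at most $2N$. The following is the barycentric spanner argument of Awerbuch and Kleinberg [6].

**Claim 4.4.** *In any sequence of vectors from $\{0,1\}^N$, at most $N+N^3$ are not covered by their predecessors.*

The table *covers* a bi-word $w$ if $\{x(r):r\in R\}$ covers $x(u)$ for every prefix $u$ of $w$, and $\{z(e):e\in C\}$ covers $z(u)$ for every suffix $u$ of $w$.

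**Lemma 4.5.** *Let $\Lambda=1$. If the table is accurate for $p$ and covers $w$, where $|w|\le\ell$, then $|\mathrm{eval}(w)-F_p(w)|\le18\ell N^2\eta$.*

*Proof.* Let $w=a_1\cdots a_h$. For $j\ge1$, choose $c_j$ with $\|c_j\|_1\le2N$ and $x(a_1\cdots a_j)=\sum_rc_{j,r}x(r)$. By (2), the two sums in (1) are equal when $\hat F$ is replaced by $F_p$. This replacement changes each sum by at most $2N\eta$. Hence the linear program is feasible.

Now take any solution, and put

$$y_j=\sum_rc_{j,r}x(r),\qquad d_j=(y_jM_{a_{j+1}}-y_{j+1})D.$$

By (1), (2) and accuracy, $|d_jz(e)|\le8N\eta$ for every $e\in C$. The suffixes of $w$ are covered, so $|d_jz(a_{j+2}\cdots a_h)|\le16N^2\eta$. Telescoping gives

$$F_p(w)-y_hDz(\varepsilon)=\sum_{j=0}^{h-1}d_j\,z(a_{j+2}\cdots a_h).$$

The returned value is within $2N\eta$ of $y_hDz(\varepsilon)$. The total error is therefore at most $16hN^2\eta+2N\eta\le18\ell N^2\eta$. ∎

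**Theorem 4.6.** *Let the scheduler have bias $1$. For every environment and horizon $\ell$, with probability at least $1-\delta$, Algorithm 2 returns a program of error at most $\rho$. It asks no conjecture queries and runs in time polynomial in $m,k,\ell,|\Sigma|,|\Gamma|,1/\rho$ and $1/\delta$.*

*Proof.* Each round adds $O(\ell^2|\Gamma|)$ words to $R$ and $C$, so the running time is polynomial.

Call a round *new* if it evaluates a word that its table does not cover. Such a round adds a row vector or a column vector not covered by the earlier ones. These vectors do not depend on $p$. By Claim 4.4, at most $2(N+N^3)\le\kappa J$ rounds are new, whatever the scheduler does.

Consider a round whose table is accurate for $p$, and fix the environment's coins for this round. The environment's next input is then a function $\sigma(u)$ of the trace $u$. To each trace $u$ consistent with it, assign the interval $I(u)=[\lambda(u),\lambda(u)+F_p(u))$, where

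$$\lambda(\varepsilon)=0,\qquad\lambda\big(u\cdot(\sigma(u),\gamma)\big)=\lambda(u)+\sum_{\gamma'<\gamma}F_p\big(u\cdot(\sigma(u),\gamma')\big).$$

We have $I(\varepsilon)=[0,1)$, and the intervals of the one-letter extensions of $u$ partition $I(u)$. Each implementation has one trace of length $\ell$ in this environment, so at most $m$ intervals at depth $\ell$ are nonempty. The set $Z$ of all endpoints up to depth $\ell$ therefore has at most $m+1$ elements. It is independent of $s$, so $s$ lies within distance $\Delta$ of $Z$ with probability at most $3(m+1)\Delta\le\kappa$.

Suppose that $s$ is farther than $\Delta$ from $Z$ and that the round is not new. Every number that the program compares with $s$ is a sum of at most $\ell|\Gamma|$ evaluations. By Lemma 4.5, it is within $\Delta$ of the corresponding element of $Z$. By induction, the program's trace $u$ always satisfies $s\in I(u)$. Hence $F_p(u)>0$, and $u$ is a trace of a correct implementation.

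So the run in step 3 can violate $U$ only if the table is inaccurate, the round is new, or $s$ is close to $Z$. In a uniformly random round, each of these events has probability at most $\kappa$. Conditioned on that round's program, the probability of a violation equals the program's error. The expected error of the returned program is thus at most $3\kappa=\rho\delta$, and Markov's inequality completes the proof. ∎

## 5 Lower Bounds

In this section $\Sigma=\{0,1,\#\}$ and $\Gamma=\{0,1\}$. The specification is the safety language consisting of the infinite traces of the implementations.

A *block* is a binary word followed by $\#$. Given a parameter $r$, an input is *complete* if it consists of exactly $r$ blocks. Our implementations emit $0$ at every step, except possibly on the $r$-th $\#$. We call their output at that step the *verdict*.

Our schedulers ignore the history and use only the complete prefix of the input. We may therefore assume that all output queries are complete. The choice of an implementation matters only once this prefix has been read, so the black box never needs to see future inputs.

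### 5.1 Answering Without the Secret

Each hard instance depends on a random *secret*. We compare the real teacher with a *public teacher* whose answers do not use the secret. Both answer each query without regard to earlier ones.

**Claim 5.1.** *Suppose that for every fixed query, the total variation distance between the two teachers' answers is at most $\beta$ on average over the secret. Then the transcripts of any learner's first $Q$ queries are at distance at most $Q\beta$.*

*Proof.* Run the learner with the public teacher, so that each query is independent of the secret. Couple each public answer optimally with a real answer to the same query. Each pair differs with probability at most $\beta$. Until some pair differs, the run is also a run with the real teacher. ∎

The implementations $T_1,\dots,T_m$ form a *staircase* if every complete $v$ has a level $\mathrm{lev}(v)\in\{0,\dots,m\}$ such that $T_i$ has verdict $1$ exactly when $i\le\mathrm{lev}(v)$. For $1<\Lambda<\infty$, let

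$$\varphi(y)=\frac1{1+\Lambda^{m/2-y}} .$$

This logistic rule is familiar from differential privacy [17]. The next lemma shows that a scheduler can make the verdict depend almost entirely on an estimate of the level.

**Lemma 5.2.** *Let $m\ge2$, let $T_1,\dots,T_m$ be a staircase, and let $\mathrm{est}$ map complete inputs to $\{0,\dots,m-1\}$. There is a scheduler of bias $\Lambda$ such that, whenever*

$$\mathrm{lev}(v)\in\{\mathrm{est}(v),\ \mathrm{est}(v)+1\},\tag{3}$$

*the probability of verdict $1$ on $v$ is within $\Lambda^{-(m-1)/2}$ of $\varphi(\mathrm{est}(v)+\frac12)$.*

*Proof.* Let $P_0=0$, $P_m=1$, and $P_j=\varphi(j)$ for $0<j<m$. Put $p_i=P_i-P_{i-1}$. Suppose that (3) holds and that $j=\mathrm{lev}(v)$ satisfies $0<j<m$. With $y=\mathrm{est}(v)+\frac12$, define

$$\pi(i\mid v)=\begin{cases}p_i\,\varphi(y)/\varphi(j)&\text{if }i\le j,\\ p_i\,(1-\varphi(y))/(1-\varphi(j))&\text{if }i>j.\end{cases}$$

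This is a probability distribution, and it gives verdict $1$ with probability exactly $\varphi(y)$. On all other inputs let $\pi(i\mid v)=p_i$.

Since $|y-j|=\frac12$, both correction factors lie in $[\Lambda^{-1/2},\Lambda^{1/2}]$. Hence the scheduler has bias $\Lambda$.

It remains to check the two extreme levels under (3). At level $0$ the verdict is $0$ and $\mathrm{est}(v)=0$, and we have $\varphi(\frac12)\le\Lambda^{-(m-1)/2}$. At level $m$ the verdict is $1$ and $\mathrm{est}(v)=m-1$, and we have $1-\varphi(m-\frac12)\le\Lambda^{-(m-1)/2}$. ∎

### 5.2 Learners That Conjecture Transducers

The following bound places no limit on the learner's computation. We count its final output as one more conjecture.

**Theorem 5.3.** *Let $m\ge2$ and $t\ge2$ be integers, and let $1<\Lambda<\infty$. There is a distribution over instances with $m$ implementations of $k=O(m^4t^2\log t)$ states and bias $\Lambda$, together with a choice of counterexamples, for which the following holds. For every randomized learner whose conjectures have at most $2^t$ states, with probability at least*

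$$1-Q\,\big(2^{1-t}+\Lambda^{-(m-1)/2}\big),$$

*every conjecture among its first $Q$ queries is refuted by a counterexample of length at most $k$.*

*Proof.* Let $g=8(m+1)t$ and $r=4(m+1)g$. Let $M=2^d$ satisfy $8t\le M<16t$.

*The implementations.* Read a block $b$ as a list of $d$-bit addresses, ignoring an incomplete final address. Let $\mathrm{vec}(b)\in\{0,1\}^M$ record the parity of the number of occurrences of each address. The secret consists of independent uniform addresses $s_1,\dots,s_r$. For $v=b_1\cdots b_r$ put

$$c(v)=\sum_{j=1}^r\mathrm{vec}(b_j)[s_j],\qquad\mathrm{lev}(v)=\min\{m,\lfloor c(v)/g\rfloor\}.$$

The implementations are the staircase with this level function. Each keeps the block number, the count capped at $mg$, the position within an address, one bit for comparing that address with $s_j$, and the parity in the current block. This takes $O(r\cdot mg\cdot d)=O(m^4t^2\log t)$ states.

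*Output queries.* Let $\mu(v)$ be the expectation of $c(v)$ over the secret. By Hoeffding's inequality,

$$\Pr\big[\,|c(v)-\mu(v)|\ge g/2\,\big]\le2e^{-g^2/(2r)}=2e^{-t}\le2^{1-t}.\tag{4}$$

Let $\mathrm{est}(v)$ be $\lfloor\mu(v)/g-\frac12\rfloor$, clipped to $\{0,\dots,m-1\}$. Outside the event in (4), condition (3) holds. The real teacher uses the scheduler of Lemma 5.2. The public teacher gives verdict $1$ with probability $\varphi(\mathrm{est}(v)+\frac12)$. Their average distance is at most $2^{1-t}+\Lambda^{-(m-1)/2}$.

*Conjecture queries.* A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}\le e^{-t}$ of $\{0,1\}^M$. Choosing greedily, we obtain a code of more than $2^t$ vectors at pairwise distance at least $M/4$. For a vector $x$, let $\langle x\rangle$ list the addresses at which $x$ is $1$.

Let $S$ be a conjecture. From each of its states, there are codewords $x\ne y$ such that $\langle x\rangle$ and $\langle y\rangle$ lead to the same state. The blocks $\langle x\rangle\langle x\rangle\#$ and $\langle y\rangle\langle x\rangle\#$ then also lead to the same state. The first has parity vector $0$, and the second has a parity vector of weight at least $M/4$.

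Repeating this $r$ times from the initial state gives complete inputs $v_0$ and $v_1$ that lead $S$ to the same state. They depend only on $S$, and they satisfy $c(v_0)=0$ and $\mu(v_1)\ge r/4=(m+1)g$.

If the label of that state is $1$, the public teacher returns the trace of $S$ on $v_0$. This is always a counterexample, since all implementations have verdict $0$ on $v_0$. If the label is $0$, it returns the trace on $v_1$. By (4), all implementations have verdict $1$ on $v_1$, except with probability $2^{1-t}$.

The real teacher returns the same trace whenever it is a counterexample, and gives any valid answer otherwise. The two traces have length at most $r(2Md+1)$, which is at most $k$ for a suitable constant in the bound on $k$.

The public teacher refutes every conjecture, so the theorem follows from Claim 5.1. ∎

Taking $m=2$ and $\Lambda=4^t$ gives the following.

**Corollary 5.4.** *For two $k$-state implementations and unbounded bias, every exact learner that conjectures transducers and succeeds with probability at least $1/2$ needs $2^{\Omega(\sqrt{k/\log k})}$ queries, or conjectures with that many states.*

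The proof also covers the symbolic conjectures of [8], since refuting one concretization refutes the conjecture. On these instances, symbolic membership queries reveal the set of allowed verdicts, whose maximum is the verdict of $T_1$. With those queries L\* finds a correct transducer in polynomial time. Corollary 5.4 therefore separates symbolic membership queries from executions.

### 5.3 Learners That Conjecture Programs

For arbitrary programs we use the following assumption.

**Assumption A.**

1. There is a one-way function secure against polynomial-size circuits.
2. DFAs cannot be learned from random examples alone. That is, no polynomial-time algorithm does the following for all large $n$, all $h\le n$, all $n$-state DFAs $A$ and all distributions on $\{0,1\}^h$: given random examples $(x,A(x))$, it outputs with probability at least $1/2$ a circuit that predicts $A$ with error at most $1/4$.

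Both parts hold if inverting RSA, or factoring Blum integers, is hard for polynomial-size circuits. For the second part this is due to Kearns and Valiant [14]. The first part yields a signature scheme with deterministic, stateless signing [19, 12]. In this scheme no polynomial-size circuit can sign a new message with non-negligible probability, even after obtaining signatures of messages of its choice.

Below, a learner must succeed with probability at least $3/4$, and an approximate learner must achieve error at most $1/10$.

**Theorem 5.5.** *Suppose Assumption A holds. Fix $m\ge2$, and let $\Lambda=\Lambda(k)\in[2,\infty]$ be computable in time polynomial in $k$. No exact or approximate learner, even one that conjectures programs, runs in time polynomial in $k$ and $\ell$ while asking*

$$o\big((k\Lambda)^{(m-1)/14}\big)$$

*output queries whenever $\ell\le k$. In particular, for $m=2$ and $\Lambda=\infty$ there is no polynomial-time learner.*

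*Proof.* We use such a learner to predict an unknown $n$-state DFA $A$ from random examples. Generate signature keys with security parameter $n$, and write the verification algorithm as a circuit of NAND gates.

*Valid blocks.* A block of the prescribed length consists of a message $x\in\{0,1\}^h$, a candidate signature, and three bits for each gate, giving its two inputs and its output. The block is *valid* if both of the following hold.

- Each triple obeys the NAND table, and the last gate outputs $1$.
- Each gate input equals the bit to which it is wired.

The first condition is local. The second says that the bits of the block lie in a known linear subspace $W$ over $\mathbb F_2$. A valid block contains a correct signature of its message. Using the signing key, we can compute a valid block $b(x)$ for any $x$.

*Filters.* A *filter with $f$ checks* consists of $f$ independent uniform vectors from $W^\perp$. A block *passes* if it has the prescribed length, satisfies the local condition, and is orthogonal to all $f$ vectors. A valid block always passes. A fixed invalid block passes with probability at most $2^{-f}$.

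An automaton can decide whether a block passes, and compute $A(x)$, with $\mathrm{poly}(n)\cdot2^f$ states. It keeps its position, the state of $A$, a constant number of bits and $f$ parities.

We give two constructions. In both, the secret is the collection of filters, and the public teacher needs $A(x)$ only for the messages of valid blocks.

*Construction I.* Replace $\Lambda$ by $\min\{\Lambda,4^n\}$. Let $r=mn$, and give each block position an independent filter with $m+1$ checks. Let $c(v)$ count the blocks of $v$ that pass their filter and have $A(x)=1$. Let $e(v)$ count the valid blocks with $A(x)=1$. Use the staircase and the scheduler of Lemma 5.2, with

$$\mathrm{lev}(v)=\lfloor c(v)/n\rfloor,\qquad\mathrm{est}(v)=\min\{m-1,\lfloor e(v)/n\rfloor\}.$$

We always have $c(v)\ge e(v)$. For $c(v)\ge e(v)+n$ to hold, some $n$ invalid blocks must pass. This has probability at most $2^{mn}2^{-(m+1)n}=2^{-n}$, and otherwise (3) holds.

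The public teacher gives verdict $1$ with probability $\varphi(\mathrm{est}(v)+\frac12)$. In terms of the original $\Lambda$, its average distance from the real teacher is at most $2^{1-n}+\Lambda^{-(m-1)/2}$.

*Construction II.* Let $r=1$ and $m'=2\lfloor m/2\rfloor$, and let $q$ be a power of two. Each of $T_1,\dots,T_{m'}$ has its own independent filter with $\log_2q$ checks. The verdict of $T_i$ is $A(x)$ if the block passes its filter, and $i\bmod2$ otherwise.

Suppose the block is invalid and passes at most $m'/6$ filters. Then each verdict is given by between $m'/3$ and $2m'/3$ implementations. The scheduler picks a uniformly random verdict, and then a uniformly random implementation that gives it. On all other inputs it picks an implementation uniformly. Every probability lies in $[\frac3{4m'},\frac3{2m'}]$, so the scheduler has bias $2$.

The public teacher answers $A(x)$ on a valid block and tosses a fair coin on an invalid one. The two teachers' distributions differ only if an invalid block passes more than $m'/6$ filters. This has probability at most $2^mq^{-(m-1)/6}$.

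*Parameters.* Choose a polynomial $P(n)$ that bounds the number of states in Construction I and the length of $mn$ valid blocks, and such that Construction II has at most $P(n)q$ states. Take $P(n)\le q<2P(n)$ and $k=q^2$. Both constructions then have at most $k$ states.

Use Construction I if $\Lambda^{1/2}\ge k^{1/12}$, and Construction II otherwise. We have

$$\max\{\Lambda^{1/2},k^{1/12}\}\ge(\Lambda^{1/2})^{1/7}(k^{1/12})^{6/7}=(k\Lambda)^{1/14}.$$

The average distance between the teachers is therefore at most

$$\beta=2^{1-n}+2^m(k\Lambda)^{-(m-1)/14}.$$

The learner's bound $Q$ on output queries is polynomial in $n$ and is $o((k\Lambda)^{(m-1)/14})$. Hence $Q\beta=o(1)$.

*The reduction.* The environment draws an example $x$ and supplies the input $v(x)=b(x)^r$. The length of this input is the horizon $\ell\le k$. Every implementation has verdict $A(x)$ on $v(x)$, so the example's label determines the only allowed trace.

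We run the learner up to its time and query bounds, answering its queries as follows.

- For a conjecture query, we test the program on $n$ fresh examples. If it fails on one, we return that trace as a counterexample. Otherwise we stop and keep the program.
- For an output query, we act as the public teacher, using the labels of the examples drawn so far. If the query contains a valid block whose message we have not signed, we abort.

If the learner returns a program, we keep it. Our predictor maps $x$ to the verdict of the kept program on $v(x)$.

Suppose first that the real teacher answers the output queries. For every choice of keys and filters, the learner faces a legitimate instance. A program of error above $1/10$ passes a test with probability at most $0.9^n$. So with probability at least $3/4-o(1)$ we keep a program of error at most $1/10$.

The examples and the tests do not use the filters. By Claim 5.1, switching to the public teacher changes this probability by at most $Q\beta=o(1)$. Rounding its coin probabilities to $n$ bits has a negligible effect.

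Finally, an abort exhibits a forged signature. The simulation uses the signing key only to sign examples, and a fixed list of labeled examples can be hardwired into a circuit. Hence the probability of an abort is negligible, uniformly over $A$ and the distribution.

For all large $n$, the predictor thus has error at most $1/10$ with probability at least $1/2$. This contradicts Assumption A. ∎

Replacing $1/6$ in Construction II by any $\alpha\in(0,\frac12)$ gives bias $(1+2\alpha)/(1-2\alpha)$ and distance at most $2^mk^{-\alpha(m-1)/2}$. The same reduction then excludes $o(k^{\alpha(m-1)/2})$ output queries, for every fixed $m$. Theorem 4.6 therefore does not extend to any constant bias above $1$.

**Corollary 5.6.** *Under Assumption A, for no constant $\Lambda>1$ is there an exact or approximate learner running in time polynomial in $m$, $k$ and $\ell$.*

## 6 Discussion

The cost of synthesis from anonymous implementations depends on how the answering implementation is selected. Drift over time can be neutralized by measuring in random order. Dependence on the input cannot be neutralized in this way. For a fixed number of implementations and $2\le\Lambda\le\mathrm{poly}(k)$, Theorems 4.3 and 5.5 determine the cost as $(k\Lambda)^{\Theta(m)}$ under Assumption A. Without a bound on the bias, a second correct implementation is enough to destroy the polynomial guarantee of L\*.

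Two questions remain. First, Theorem 4.6 gives an approximately correct program for a finite horizon. We do not know whether an exactly correct system can be learned in time polynomial in both $m$ and $k$ when $\Lambda=1$. Second, the lower bound of Corollary 5.4 is below the $k^{O(k)}$ conjectures that suffice to try every $k$-state transducer over a fixed alphabet. The true exponent is open.

## A Omitted Proofs

### A.1 Omitted proof of Section 3

*Proof of Claim 3.1.* Let $\pi_j$ be the scheduler's rule after the history preceding the $j$-th query. Let $p$ be the average of the vectors $\pi_j(\cdot\mid\varepsilon)$ over the $n_0$ queries.

For $v\in V$ and an index $i$, let $X_j(v,i)$ indicate that query $j$ is $v$ and is answered by $T_i$. Its expectation given the history is $\pi_j(i\mid v)/|V|$. By the bias condition, the sum of these conditional expectations lies between $n_0p_i/(\Lambda|V|)$ and $\Lambda n_0p_i/|V|$.

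By Azuma's inequality, $\sum_jX_j(v,i)$ differs from that sum by more than $n_0\eta/(m|V|)$ with probability at most

$$2\exp\Big(-\frac{n_0\eta^2}{2m^2|V|^2}\Big)\le\frac{\delta}{m|V|}.$$

With probability at least $1-\delta$, this happens for no pair $(v,i)$. For a bi-word $w$ with input $v$, sum the resulting bounds over the at most $m$ indices $i$ such that $w$ is a trace of $T_i$. Multiplying by $|V|/n_0$ gives the claim. ∎

### A.2 Omitted proof of Section 4

*Proof of Claim 4.4.* Maintain a basis of the span of the vectors seen so far, chosen from among those vectors. The parallelepiped spanned by this basis has volume at least $1$, because its Gram determinant is a positive integer. By Hadamard's inequality, its volume is at most $N^{N/2}\le2^{N^2}$.

A covered vector lies in the current span, and we leave the basis unchanged. An uncovered vector outside the span is added to the basis, which happens at most $N$ times.

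An uncovered vector inside the span has a coefficient of absolute value greater than $2$ in the current basis. Exchanging it for the corresponding basis vector more than doubles the volume. This happens at most $N^2$ times for each of the at most $N$ positive dimensions. ∎
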